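# The Exact Step Size Condition of the Approximated PDHG Algorithm for Combination Parameters θ ≥ 1/6

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhou introduced an approximated primal-dual hybrid gradient (PDHG) algorithm for total variation wavelet inpainting. They proved convergence for the combination parameter $\theta=1$ under a bound on the product of the step sizes, and added a correction step for smaller $\theta$. We determine the convergence region of the uncorrected algorithm for every $\theta\ge1/6$. For each transform, sampling pattern and positive definite preconditioner, the algorithm with constant step sizes converges for all data and initial guesses if and only if
$$(1+2\theta)\tau\alpha^2D^TD\prec 4Q/\sigma+A_s^TA_s .$$
For general transforms the number $1/6$ cannot be lowered. For $0<\theta<1/6$ we prove convergence when $1+2\theta$ is replaced by $2$, and for $\theta\le0$ we give an instance on which no constant step sizes work. The results extend to the noisy model. They rest on a convergence theorem for PDHG with a different combination parameter in each dual block, which allows arbitrary closed convex terms when a saddle point exists and all these parameters are at least $1/2$.

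**Key words.** total variation, wavelet inpainting, PDHG, step size, Zames–Falb multiplier.

## 1 Introduction

### 1.1 Total Variation Wavelet Inpainting

Wavelet inpainting is the recovery of an image $u\in\mathbb R^N$ from part of its wavelet coefficients. Let $A$ be an invertible transform, let $S$ select the $m$ received coefficients $f\in\mathbb R^m$, and put $A_s=SA$. For noisy and for noiseless data, Chan, Shen and Zhou [3] proposed the models
$$\min_u\ \alpha TV(u)+\tfrac12\|A_su-f\|^2, \tag{1}$$
$$\min_u\ \alpha TV(u)\quad\text{subject to } A_su=f. \tag{2}$$
Here $\alpha>0$ and $TV(u)=\max_{p\in X}p^TDu$, where $D$ is the discrete gradient and $X\subset\mathbb R^{2N}$ is the product of $N$ closed unit discs.

The approximated PDHG algorithm of Ye and Zhou [14] combines a dual step of size $\tau$, an extrapolation with parameter $\theta$, a primal step of size $\sigma$ in a metric $Q\succ0$, and a multiplier update. Their main result [14, Theorem 3.2] gives convergence for (2) when $\theta=1$ and
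$$\tau\sigma<\frac{4\lambda_{\min}(Q)}{(1+\theta)^2\alpha^2\|D^TD\|}. \tag{3}$$
For $\theta\in[-1,1)$ they keep (3) and correct each iterate [14, Remark 3.3]. Their proof works in a fixed metric, so it applies to constant step sizes. Example 4.3 shows that variable step sizes need a further hypothesis.

### 1.2 Related Algorithms

PDHG was proposed by Zhu and Chan [16] with $\theta=0$. With $\theta=1$ and coupling operator $K$, it converges when $\tau\sigma\|K\|^2<1$ [2, 7]. This bound was later raised to the sharp value $4/3$ [5, 10]. Ma, Cai, Jiang and Han [11] proved a matrix version that accounts for preconditioning and for curvature of the primal function.

Banert, Upadhyaya and Giselsson [1] obtained the sharp bound $4/(1+2\theta)$ for $\theta>1/2$. For $0<\theta\le1/2$, Upadhyaya [12] recently obtained the bound $4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, which tends to zero with $\theta$. For the proximal augmented Lagrangian method with multiplier step $\gamma$, He, Ma and Yuan [6] found the optimal proximal constant $(2+\gamma)/4$.

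These PDHG results use a single combination parameter. We show in Section 2 that the algorithm of [14], with multiplier step $\gamma$, is a PDHG method whose two dual blocks have the parameters $\theta$ and $1/\gamma$. Ye and Zhou take $\gamma=1$ for (2) and $\gamma=0$ for (1). Our main result is that, for $\theta\ge1/6$, $0\le\gamma\le2$, $Q\succ0$ and constant steps, convergence for all data and initial guesses is equivalent to
$$(1+2\theta)\,\tau\alpha^2D^TD\ \prec\ R:=\frac4\sigma Q+(2-\gamma)A_s^TA_s. \tag{4}$$
Since (3) implies (4), the correction step of [14] can be dropped for all $\theta\ge1/6$.

In two cases the sufficiency of (4) can be deduced from earlier work. If $\gamma\theta=1$, it follows from [1, 11, 12] through our reformulation; this includes $\theta=\gamma=1$. If $\gamma=0$ and $\theta=1$, it follows from [11]. Our contributions are:

- sufficiency for the remaining parameters, including every $\theta\ge1/6$ other than $1$ in the algorithm of [14];
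- necessity for each individual choice of $A_s$ and $Q$;
- a sufficient condition for $0<\theta<1/6$ and $\gamma\le3/2$ that does not deteriorate as $\theta\to0$;
- a finite-dimensional extension of the convergence theorem of [1] to unequal parameters $\theta_j\ge1/2$.

Below $\theta=1/2$ we use the fact that the data term is linear or quadratic, which [12] does not assume.

The proofs use the multipliers of Zames and Falb [15] and Willems and Brockett [13], which Lessard, Recht and Packard [9] brought to the analysis of optimization algorithms. The main work is to construct multipliers that reach the boundary of (4).

Section 2 describes the algorithms, and Section 3 proves the convergence theorems. Section 4 gives nonconvergent examples, and Section 5 concludes.

## 2 Algorithms

### 2.1 The Approximated PDHG Algorithm

With $\Pi_X$ the projection onto $X$ and $\|u\|_Q^2=u^TQu$, the iteration is
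$$
\begin{aligned}
p^{k+1}&=\Pi_X(p^k+\tau_k\alpha Du^k),\qquad \tilde p^{k+1}=p^{k+1}+\theta(p^{k+1}-p^k),\\
u^{k+1}&=\arg\min_u\Big\{\alpha(\tilde p^{k+1})^TDu+\tfrac12\|A_su-f-\lambda^k\|^2+\tfrac1{2\sigma_k}\|u-u^k\|_Q^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\gamma(A_su^{k+1}-f).
\end{aligned}\tag{5}
$$
When $\gamma=0$ we fix $\lambda^k=0$. The symmetric matrix $Q$ may be indefinite, provided that $R\succ0$ and $Q/\sigma_k+A_s^TA_s\succ0$. For $\sigma_k=\sigma$ the first requirement implies the second. Both hold if $Q\succ0$ and $0\le\gamma\le2$.

A *solution* is a triple satisfying
$$\alpha Du^*\in N_X(p^*),\qquad \alpha D^Tp^*+A_s^T(A_su^*-f-\lambda^*)=0,$$
together with $A_su^*=f$ if $\gamma>0$, or $\lambda^*=0$ if $\gamma=0$. Here $N_X$ is the normal cone. These are the optimality conditions of (2) and (1), respectively. Solutions exist for every $f$, because both problems are feasible and coercive in $(Du,A_su)$, and $TV$ is finite and convex.

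### 2.2 PDHG with Blockwise Combination Parameters

Let $\varphi_0,\dots,\varphi_n$ be proper closed convex functions on Euclidean spaces, and consider
$$\min_u\max_{q_1,\dots,q_n}\ \varphi_0(u)+\sum_{j=1}^n\big(q_j^TK_ju-\varphi_j(q_j)\big). \tag{6}$$
Given $H\succ0$ and $t_j,\theta_j>0$, we study sequences $z^k=(u^k,q_1^k,\dots,q_n^k)$ that satisfy, for $k\ge1$,
$$
\begin{aligned}
w_j^k+\frac{q_j^k-q_j^{k-1}}{t_j}-K_ju^{k-1}&=\epsilon_j^k, & w_j^k&\in\partial\varphi_j(q_j^k),\\
w_0^k+H(u^k-u^{k-1})+\sum_{j=1}^nK_j^T\big(q_j^k+\theta_j(q_j^k-q_j^{k-1})\big)&=\epsilon_0^k, & w_0^k&\in\partial\varphi_0(u^k).
\end{aligned}\tag{7}
$$
For $\epsilon^k=0$, this is a proximal step in each $q_j$ followed by a proximal step in $u$ in the metric $H$.

**Lemma 2.1.** *Iteration (5) has the form (7) with $n=2$, $\varphi_0=0$, $H=Q/\sigma+A_s^TA_s$, $q_1=p$, $\varphi_1$ the indicator function of $X$, and*
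$$(K_1,t_1,\theta_1)=(\alpha D,\tau,\theta),\qquad (K_2,\theta_2)=(A_s,1/t_2).$$
*If $\gamma>0$, then $t_2=\gamma$ and $\varphi_2(q)=f^Tq$. If $\gamma=0$, then $t_2>0$ is arbitrary and $\varphi_2(q)=\frac12\|q\|^2+f^Tq$. The errors are*
$$\epsilon_0^k=(\sigma^{-1}-\sigma_{k-1}^{-1})Q(u^k-u^{k-1}),\quad \epsilon_1^k=(\tau^{-1}-\tau_{k-1}^{-1})(p^k-p^{k-1}),\quad \epsilon_2^k=0.$$

*Proof.* The equation for $q_1$ characterizes the projection. If $\gamma>0$, put $q_2^k=-\lambda^{k-1}$ for $k\ge1$ and $q_2^0=-\lambda^0-\gamma(A_su^0-f)$. The equation for $q_2$ is then the multiplier update. If $\gamma=0$, put $q_2^0=A_su^0-f$ and let that equation define $q_2^k$. In both cases
$$q_2^k+\theta_2(q_2^k-q_2^{k-1})=A_su^{k-1}-f-\lambda^{k-1}.$$
Hence the last line of (7) is the optimality condition for $u^k$ in (5). □

Saddle points of (6) correspond to solutions through $q_2^*=-\lambda^*$ if $\gamma>0$, and $q_2^*=A_su^*-f$ if $\gamma=0$.

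## 3 Convergence Analysis

Put $c_j=1+2\theta_j$ if $\theta_j\ge1/6$, and $c_j=2$ otherwise. Through Theorem 3.4 we assume that
$$\sum_{j=1}^nc_jt_jK_j^TK_j\prec4H \tag{8}$$
and that one of the following holds. "Quadratic" includes affine.

- **(A)** $\theta_j\ge1/2$ for all $j$.
- **(B)** $1/6\le\theta_1<1/2$, $\theta_j\ge1/2$ for $j\ge2$, and $\varphi_j$ is quadratic for $j\ne1$.
- **(C)** $0<\theta_1<1/6$, $\theta_j\ge2/3$ for $j\ge2$, and $\varphi_j$ is quadratic for $j\ne1$.

After replacing $u$ by $H^{1/2}u$, we may take $H=I$ in the proofs.

On the unit circle we write
$$\zeta=e^{-i\omega},\qquad x=1-\zeta,\qquad y=|x|^2=x+\bar x=2-2\cos\omega .$$
A series $\sum_l m_l\zeta^l$ acts on sequences by $(\zeta z)^k=z^{k-1}$. It is *causal* if $m_l=0$ for $l<0$.

A *weight* is a Lipschitz function $M=\sum_{l\in\mathbb Z}m_l\zeta^l$ on the circle with real coefficients. These coefficients are absolutely summable by Bernstein's theorem. Let $\mathcal Z$ be the cone of weights with $m_l\le0$ for $l\ne0$ and $\sum_lm_l\ge0$. This is the Zames–Falb class. It contains $1$, $x$ and $\bar x$, and its elements have nonnegative real part.

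If $\operatorname{Re}M>0$, then $\log M=\sum_l d_l\zeta^l$ is also a weight, and
$$M=F\bar G,\qquad F=\exp\sum_{l\ge0}d_l\zeta^l,\qquad G=\exp\sum_{l>0}d_{-l}\zeta^l. \tag{9}$$
The functions $F^{\pm1}$ and $G^{\pm1}$ are causal, with real and absolutely summable coefficients.

The first lemma is the classical inequality of [13, 15], in a form that covers normal cones.

**Lemma 3.1.** *Let $\varphi\ge0$ be convex with $\varphi(0)=0$. Let $w^k\in\partial\varphi(z^k)$ for all $k$, with $z^k=w^k=0$ for $k\le0$. Let $M$ be a weight with $\operatorname{Re}M>0$, factored as in (9). If $M\in\mathcal Z$ or $\varphi$ is quadratic, then*
$$\sum_{k\le T}\langle(Gz)^k,(Fw)^k\rangle\ge0\qquad\text{for every }T\ge1 .$$

*Proof.* Let $v$ equal $Gz$ up to time $T$ and vanish afterwards. Then $\hat z=G^{-1}v$ is summable and equals $z$ up to time $T$.

If $\varphi$ is quadratic, then $w=Bz$ with $B\succeq0$. By causality, the sum equals $\sum_k\langle v^k,B(FG^{-1}v)^k\rangle$. This is nonnegative by Parseval's identity, since $\operatorname{Re}(F/G)=\operatorname{Re}M/|G|^2>0$.

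Now let $M\in\mathcal Z$, and define
$$\psi(\xi)=\max_{0\le k\le T}\{\varphi(z^k)+\langle w^k,\xi-z^k\rangle\}.$$
This function is convex and Lipschitz, $0\le\psi\le\varphi$, and $w^k\in\partial\psi(z^k)$ for $k\le T$. Choose $\hat w^k\in\partial\psi(\hat z^k)$ with $\hat w^k=w^k$ for $k\le T$. Then $\hat w$ is bounded and $\psi(\hat z^k)$ is summable. The sum in the lemma equals
$$\sum_{k\in\mathbb Z}\langle(G\hat z)^k,(F\hat w)^k\rangle=\Big(\sum_lm_l\Big)\sum_k\langle\hat w^k,\hat z^k\rangle+\sum_{l\ne0}|m_l|\sum_k\langle\hat w^k,\hat z^k-\hat z^{k+l}\rangle .$$
The first term is nonnegative. In the second, $\langle\hat w^k,\hat z^k-\hat z^{k+l}\rangle\ge\psi(\hat z^k)-\psi(\hat z^{k+l})$, and these lower bounds sum to zero over $k\in\mathbb Z$. □

The linear part of (7) is the matrix polynomial $Z(\zeta)$ given by
$$(Zz)_0=xu+g,\qquad (Zz)_j=\frac{x}{t_j}q_j-\zeta K_ju,\qquad g:=\sum_{j=1}^n(1+\theta_jx)K_j^Tq_j .$$
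For weights $M=(M_0,\dots,M_n)$ and a complex vector $z=(z_0,\dots,z_n)=(u,q_1,\dots,q_n)$, put $\mathcal D_M(z)=\operatorname{Re}\sum_{j=0}^nM_jz_j^\dagger(Zz)_j$, where $\dagger$ is the conjugate transpose. Explicitly,
$$
\begin{aligned}
\mathcal D_M(z)={}&\operatorname{Re}(M_0x)\|u\|^2+\sum_{j\ge1}\operatorname{Re}(M_jx)\frac{\|q_j\|^2}{t_j}\\
&+\operatorname{Re}\sum_{j\ge1}\big(M_0(1+\theta_jx)-\overline{M_j\zeta}\big)\,u^\dagger K_j^Tq_j .
\end{aligned}\tag{10}
$$
We want this form to be positive. The leading parts of all $n+1$ weights will come from one function $\Lambda$. Write $J_j=|1+\theta_jx|^2=1+\theta_j(1+\theta_j)y$.

**Lemma 3.2.** *There is a weight $\Lambda$ such that $a=\operatorname{Re}\Lambda$ and $b=\operatorname{Re}(\Lambda x)/y$ are Lipschitz and satisfy, for $0<\omega\le\pi$ and $1\le j\le n$,*
$$a>0,\qquad -\theta_ja\le b\le a/2,\qquad 4bJ_j\le c_jy(b+\theta_ja). \tag{11}$$
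*In case (A), $\Lambda=1+x/2$. In cases (B) and (C), $\Lambda(1+\theta_1\bar x)\in\mathcal Z$.*

*Proof.* When $c_j=1+2\theta_j$, the last inequality of (11) rearranges to
$$b(4-y)\le\theta_j(1+2\theta_j)\,y\,(a-2b). \tag{12}$$
We use $\operatorname{Re}x=y/2$ and $\operatorname{Re}x^2=y^2/2-y$, and abbreviate $\theta=\theta_1$, $\ell=1+2\theta$ and $J=J_1$.

*Case (A).* Here $a=1+y/4$, $b=y/4$ and $a-2b=(4-y)/4$. Thus (12) follows from $\theta_j(1+2\theta_j)\ge1$.

*Case (B).* Take $\Lambda=W/(1+\theta\bar x)$, where
$$W=y\big(2-(1-2\theta)\bar x\big)=(1+6\theta)-\ell\zeta-(6\theta-1)\zeta^{-1}-(1-2\theta)\zeta^{-2}.$$
The coefficients sum to zero, and $W\in\mathcal Z$ because $1/6\le\theta\le1/2$. From $\Lambda=W(1+\theta x)/J$ we obtain
$$a=\frac y{2J}(4-y+2\theta\ell y),\qquad b=\frac y{2J}\,\theta\ell y,\qquad a-2b=\frac y{2J}(4-y).$$
Thus (12) follows from $\theta_j\ge\theta$.

*Case (C).* Put $\nu=\max\{-\cos\omega,0\}$ and take $\Lambda=W/(1+\theta\bar x)$, where
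$$W=e^{i\omega/2}\big(\sin\omega-i\sqrt2\,\nu\big)\qquad(0\le\omega\le\pi).$$
Extend $W$ to negative $\omega$ by conjugation. It is real at $0$ and $\pi$, so it is a weight. With $h=l+\frac12$, its coefficient of $\zeta^l$ is
$$\frac1\pi\int_0^\pi\big(\sin\omega\cos h\omega+\sqrt2\,\nu\sin h\omega\big)\,d\omega=\frac{1+\sqrt2\sin(h\pi/2)}{\pi(1-h^2)} .$$
The numerator is $0$ or $2$, and it is $0$ for $l=-1$. So all coefficients with $l\ne0$ are nonpositive. Since $W$ vanishes at $\omega=0$, we get $W\in\mathcal Z$.

The relation $W=\Lambda(1+\theta\bar x)$ gives
$$b+\theta a=\frac{\operatorname{Re}(Wx)}{y}=\frac{\sqrt2\,\nu}{|x|},\qquad Ja=\operatorname{Re}W+\theta y(b+\theta a).$$
Hence $b$ is Lipschitz and $b\ge-\theta a$. Also $a>0$, because $\operatorname{Re}W=\sin(\omega/2)(1+\cos\omega+\sqrt2\nu)>0$.

For $\omega\le\pi/2$ we have $b=-\theta a<0$, and (11) is immediate. For $\omega>\pi/2$ we have $y=2(1+\nu)$, and the last two identities give
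$$
\begin{aligned}
|x|J\,b&=\sqrt2\,\nu\big(1+\theta(1+\nu)\big)-\theta(1-\nu^2)\ \le\ \sqrt2\,\ell\nu,\\
|x|J\,(a-2b)&=(1-\nu)\big(\ell(1+\nu)-\sqrt2\,\nu\big)\ \ge\ (2-\sqrt2)\,\ell(1-\nu).
\end{aligned}
$$
For $j=1$, the last inequality of (11) becomes
$$\sqrt2\,\nu\big(\theta-(1-\theta)\nu\big)\le\theta(1-\nu^2).$$
If $\nu\ge1/5$, the left side is nonpositive. Otherwise it is at most $\sqrt2\theta/5$, while the right side is at least $24\theta/25$.

For $j\ge2$, inequality (12) follows from the two bounds above, since $4-y=2(1-\nu)$, $y\ge4\nu$ and
$$2(2-\sqrt2)\,\theta_j(1+2\theta_j)\ge\tfrac{28}{9}(2-\sqrt2)>\sqrt2.\qquad\square$$

**Lemma 3.3.** *There are weights $M_0,\dots,M_n$ with positive real parts and a constant $\kappa>0$ such that $\mathcal D_M(z)\ge\kappa y\|z\|^2$ for all $\omega$ and $z$. In case (A) all $M_j$ lie in $\mathcal Z$. In cases (B) and (C), $M_1\in\mathcal Z$.*

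*Proof.* By conjugation and continuity it suffices to consider $0<\omega\le\pi$.

*Step 1: a nonnegative form.* With $b_+=\max\{b,0\}$, put
$$M_0'=\overline{\Lambda\zeta}+2b_+\bar x,\qquad M_j'=\Lambda(1+\theta_j\bar x)\quad(j\ge1).$$
Since $x\overline{\Lambda\zeta}=-\overline{\Lambda x}$, we have $\Lambda=\overline{\Lambda\zeta}+2b\bar x$. So $M_0'=\Lambda$ where $b\ge0$, and $\operatorname{Re}M_0'=a-by>0$ where $b<0$. For $j\ge1$ we have $\operatorname{Re}M_j'=a+\theta_jy(a-b)>0$.

In case (A), the weights $M_0'=1+x/2$ and $M_j'=1+\frac{1+\theta_j}2x+\frac{3\theta_j}2\bar x$ lie in $\mathcal Z$. In the other cases $M_1'\in\mathcal Z$ by Lemma 3.2. Formula (10) becomes
$$\mathcal D_{M'}(z)=E+|b|\,\|xu\|^2+2b_+\operatorname{Re}\big((xu)^\dagger g\big),\qquad E:=\sum_{j\ge1}y(b+\theta_ja)\frac{\|q_j\|^2}{t_j}\ge0 .$$

Suppose that $b>0$. By (8) and the Cauchy–Schwarz inequality, there is $\rho<1$ with
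$$\|g\|^2\le4\rho\sum_{j\ge1}\frac{J_j\|q_j\|^2}{c_jt_j}.$$
Then (11) gives $b\|g\|^2\le\rho E$. Therefore
$$\mathcal D_{M'}(z)\ge(1-\rho)E+b\|xu+g\|^2,$$
which is positive definite.

If $b\le0$, then $\mathcal D_{M'}(z)=E+|b|\|xu\|^2$. Its vanishing forces $u=0$ when $b<0$, and $q_1=\dots=q_n=0$ when $b=0$. In all cases, $\mathcal D_{M'}\ge0$, and at each of its zeros either $u$ or all the $q_j$ vanish.

*Step 2: a form that is positive near $\omega=0$.* Consider
$$M_j''=1+(\beta_j+\mu_j/2)x+(\beta_j-\mu_j/2)\bar x=1+i\mu_j\omega+\beta_j\omega^2+O(\omega^3).$$
If $\beta_j\ge|\mu_j|/2$, then $M_j''\in\mathcal Z$, $\operatorname{Re}M_j''\ge1$ and $\operatorname{Re}(M_j''x)\ge(\frac12-\mu_j)y$.

Fix $0<\delta<\min_j\theta_j$ and put $\mu_0=\frac12-\delta$. For $j\ge1$, determine the real numbers $\mu_j,\beta_j$ by
$$\overline{M_j''}=M_0''(1+\theta_jx)\zeta+O(\omega^3).$$
This gives $\frac12-\mu_j=\theta_j-\delta>0$, and $\beta_j-\beta_0$ does not depend on $\beta_0$. Choose $\beta_0$ so large that $\beta_j\ge|\mu_j|/2$ for all $j\ge0$.

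For $M''$, the first line of (10) is at least a positive multiple of $y\|z\|^2$ for every $\omega$. The second line is $O(\omega^3)\|z\|^2$. Hence $\mathcal D_{M''}(z)\ge\kappa'y\|z\|^2$ on some interval $(0,\omega_1]$, with $\kappa'>0$. Moreover, the second line vanishes at every zero of $\mathcal D_{M'}$. So $\mathcal D_{M''}(z)>0$ at every such zero with $z\ne0$.

*Step 3: the sum.* By compactness of $[\omega_1,\pi]\times\{\|z\|=1\}$, the form $\mathcal D_{M'}+\varepsilon\mathcal D_{M''}$ is positive on this set for small $\varepsilon>0$. On $(0,\omega_1]$ it is at least $\varepsilon\kappa'y\|z\|^2$. Take $M=M'+\varepsilon M''$. □

**Theorem 3.4.** *Assume (8) and one of (A), (B), (C), and suppose that (6) has a saddle point. Let $z^k$ satisfy (7) with $\|\epsilon^k\|\le\eta_k\|z^k-z^{k-1}\|$, where $\sum_k\eta_k^2<\infty$. Then $z^k$ converges to a saddle point. If $\epsilon^k=0$, then for every saddle point $z^*$,*
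$$\sup_k\|z^k-z^*\|^2+\sum_{k\ge1}\|z^k-z^{k-1}\|^2\le C\|z^0-z^*\|^2, \tag{13}$$
*where $C$ depends only on $H$ and the $K_j,t_j,\theta_j$.*

*Proof.* Fix a saddle point $z^*$, with subgradients $w_j^*=K_ju^*$ and $w_0^*=-\sum_jK_j^Tq_j^*$. Put $\hat z^k=z^k-z^*$ and $\hat w^k=w^k-w^*$ for $k\ge1$, and set both to zero for $k\le0$. Then
$$Z\hat z+\hat w=\hat\epsilon,$$
where $\hat\epsilon^k=\epsilon^k$ for $k\ge2$ and $\|\hat\epsilon^1-\epsilon^1\|\le C\|z^0-z^*\|$.

Factor the weights of Lemma 3.3 as $M_j=F_j\bar G_j$, and let $F$ and $G$ be the corresponding block diagonal operators. Put $v=G\hat z$ and $Y=FZG^{-1}$. Applying Lemma 3.1 to each function $\varphi_j(z_j^*+\cdot)-\varphi_j(z_j^*)-\langle w_j^*,\cdot\rangle$ gives
$$\sum_{k\le T}\langle v^k,(F\hat w)^k\rangle\ge0.$$

On the circle, $\operatorname{Re}(\xi^\dagger Y\xi)=\mathcal D_M(G^{-1}\xi)$. Since $\operatorname{Re}x=y/2$, Lemma 3.3 shows that $Y-2\kappa_1xI$ has positive semidefinite Hermitian part for some $\kappa_1>0$. This operator is causal. Parseval's identity, applied to $v$ truncated at time $T$, therefore gives
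$$
\begin{aligned}
\kappa_1\Big(\|v^T\|^2+\sum_{k\le T}\|v^k-v^{k-1}\|^2\Big)&=2\kappa_1\sum_{k\le T}\langle v^k,(xv)^k\rangle\le\sum_{k\le T}\langle v^k,(Yv)^k\rangle\\
&\le\sum_{k\le T}\langle v^k,(F\hat\epsilon)^k\rangle\le C\max_{k\le T}\|v^k\|\sum_{k\le T}\|\hat\epsilon^k\| .
\end{aligned}
$$
As this holds for every $T$, we get $\max_{k\le T}\|v^k\|\le C\sum_{k\le T}\|\hat\epsilon^k\|$. The same bound then follows for the $\ell^2$ norm of the differences up to time $T$.

The operator $G^{-1}$ is causal with summable coefficients, so both bounds pass to $\hat z$. Starting the argument at any index $k_0$, we obtain
$$\max_{k_0\le k\le T}\|z^k-z^*\|+\Big(\sum_{k_0<k\le T}\|z^k-z^{k-1}\|^2\Big)^{1/2}\le C\Big(\|z^{k_0}-z^*\|+\sum_{k_0<k\le T}\|\epsilon^k\|\Big),$$
with $C$ independent of $k_0$, $T$, $z^*$ and the $\varphi_j$. This proves (13).

For large $k_0$ we have $C(\sum_{k>k_0}\eta_k^2)^{1/2}\le1/2$. The Cauchy–Schwarz inequality then absorbs the errors into the left side. Hence $z^k-z^{k-1}\to0$ and
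$$\sup_{k\ge k_0}\|z^k-z^*\|\le C\|z^{k_0}-z^*\|. \tag{14}$$
In particular, $z^k$ has a cluster point. By (7) and closedness of the graphs of the $\partial\varphi_j$, this point is a saddle point. Use it as $z^*$ in (14), and let $k_0$ run through a subsequence converging to it. This shows that the whole sequence converges. □

We can now state the main result.

**Theorem 3.5.** *Let $\tau,\sigma>0$ and $0\le\gamma\le2$. Let $Q$ be symmetric with $R=4Q/\sigma+(2-\gamma)A_s^TA_s\succ0$; any $Q\succ0$ qualifies. Consider (5) with $\tau_k=\tau$ and $\sigma_k=\sigma$.*

1. *If $\theta\ge1/6$, the iterates converge to a solution for every $f$ and every initial guess if and only if*
$$(1+2\theta)\tau\alpha^2D^TD\prec R .$$
*If this inequality fails, there is an orbit of exact period two for $f=0$.*
2. *If $0<\theta<1/6$ and $\gamma\le3/2$, the iterates converge to a solution for every $f$ and every initial guess whenever $2\tau\alpha^2D^TD\prec R$.*

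*Under either sufficient condition, (13) holds for $(p^k,u^k,\lambda^k)$ with $C$ independent of $f$. Convergence also holds for positive variable steps with $Q/\sigma_k+A_s^TA_s\succ0$ and*
$$\sum_k\big((\tau_k-\tau)^2+(\sigma_k-\sigma)^2\big)<\infty.$$

*Proof.* Apply Lemma 2.1, with $t_2\le1$ if $\gamma=0$. Then $\theta_2\ge1/2$ in part 1 and $\theta_2\ge2/3$ in part 2. The functions $\varphi_0$ and $\varphi_2$ are quadratic, so one of (A), (B), (C) holds. Since $c_2t_2=2+t_2$, condition (8) reads
$$c_1\tau\alpha^2D^TD\prec4Q/\sigma+(2-t_2)A_s^TA_s .$$
For $\gamma>0$ this is the assumed inequality. For $\gamma=0$ it follows from the assumed inequality when $t_2$ is small.

Theorem 3.4 now gives all the convergence statements. Estimate (13) transfers to the original variables because $\|q_2^0-q_2^*\|\le\|\lambda^0-\lambda^*\|+2\|A_s(u^0-u^*)\|$.

Conversely, suppose that (4) fails. Then
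$$B=(1+2\theta)\tau\alpha^2DR^{-1}D^T-I$$
has a nonnegative eigenvalue. The set $X$ is compact and contains $0$ in its interior. So $p^TBp$ has a maximizer $p\ne0$ on $X$, and $Bp\in N_X(p)$. Put $f=0$ and
$$u=-2(1+2\theta)\alpha R^{-1}D^Tp,\qquad\lambda=-\tfrac\gamma2A_su .$$
We check that one step of (5) maps $-(p,u,\lambda)$ to $(p,u,\lambda)$.

- The dual step gives $\Pi_X(-p-\tau\alpha Du)=\Pi_X(p+2Bp)=p$, so $\tilde p=(1+2\theta)p$.
- The gradient of the primal subproblem at $u$ is
$$\alpha D^T\tilde p+A_s^T(A_su+\lambda)+2Qu/\sigma=\alpha D^T\tilde p+Ru/2=0.$$
- The new multiplier is $-\lambda-\gamma A_su=\lambda$.

For $f=0$ the iteration map is odd, so this orbit has period two. □

**Remark 3.6.** Let $Q\succ0$ and $\gamma<2$, and fix the product $\tau\sigma$. Multiply (4) by $\sigma$ and apply Finsler's lemma. This shows that (4) holds for all large $\sigma$ exactly when
$$(1+2\theta)\tau\sigma\alpha^2\|Dv\|^2<4\|v\|_Q^2\qquad\text{for all }0\ne v\in\ker A_s .$$
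Thus the supremum of the admissible products depends only on images built from the lost coefficients, whereas (3) uses the norm of $D$ on all images.

**Remark 3.7.** Case (A) of Theorem 3.4 places no restriction on the convex functions. It therefore covers (7) for $\ell^1$ data terms, noise constraints $\|A_su-f\|\le\delta$ and bounds on pixel values, whenever a saddle point exists. Each pixel may also have its own dual step and its own parameter $\theta_j\ge1/2$.

## 4 Nonconvergent Examples

Explicit cycles are a standard way to disprove convergence; see [4], and [8] for PDHG with $\theta=0$. We use a square grid whose side is a multiple of $6$, periodic forward differences, $\alpha=\gamma=1$ and $Q=I$. Then $\|D^TD\|=8$. In each example $A_s$ has orthonormal rows and a prescribed kernel $V$. One may take $A$ to be the real Fourier transform; no claim is made here about a particular wavelet.

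**Example 4.1 (the number $1/6$ is optimal).** Let $0\le\theta<1/6$, $\tau=1/12$ and $\sigma=36$. Let $V$ be spanned by the images $\cos(\pi l/3)$ and $\sin(\pi l/3)$, where $l$ is the column index. Then $D^TD=I$ on $V$, and both sides of (4) preserve $V$ and $V^\perp$. Condition (4) holds on $V$ because $3(1+2\theta)<4$, and on $V^\perp$ because $8(1+2\theta)\tau<1$.

Define sequences of period three by
$$(P_0,P_1,P_2)=(0,1,1),\qquad(U_0,U_1,U_2)=(1+3\theta,0,-1).$$
They satisfy
$$P_{k+1}=\Pi_{[-1,1]}(P_k+U_k),\qquad U_{k+1}-U_k=-3\big(P_{k+1}+\theta(P_{k+1}-P_k)-\tfrac23\big). \tag{15}$$
Let $p^k$ and $\bar p$ be the horizontal fields $(-1)^lP_{k+l}$ and $\frac23(-1)^l$. Let $u^k$ be the image of mean zero whose gradient is the horizontal field $(-1)^lU_{k+l}/\tau$. It exists because this field sums to zero over six consecutive columns.

The first relation in (15) is the dual step of (5). The second gives $D(u^{k+1}-u^k)=-\sigma(\tilde p^{k+1}-\bar p)$. This field is $(-1)^l$ times a three-periodic sequence of mean zero, so $u^{k+1}-u^k\in V$. Applying $D^T$ yields
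$$u^{k+1}-u^k=-\sigma D^T(\tilde p^{k+1}-\bar p).$$
Since $D^T\bar p\perp V$, the remaining steps of (5) hold with $f=A_su^0$ and $\lambda^k=A_sD^T\bar p$. So there is an orbit of period three although (4) holds.

**Example 4.2 (nonpositive $\theta$).** Let $V$ be spanned by the checkerboard image $\chi$ with values $\pm1$, and let $f=0$. Put $d=\chi\cdot(1,1)/\sqrt2$. The states with $\lambda=0$, $u\in V$, $p=Pd$ and $Du=Ud$ form an invariant set, on which (5) reads
$$P_{k+1}=\Pi_{[-1,1]}(P_k+\tau_kU_k),\qquad U_{k+1}=U_k-8\sigma_k\big(P_{k+1}+\theta(P_{k+1}-P_k)\big). \tag{16}$$
Take $\theta\le0$ and any constant steps, and put $s=8\tau\sigma$. If $(1+2\theta)s\ge4$, the construction in the proof of Theorem 3.5 gives an orbit of period two.

Suppose instead that $(1+2\theta)s<4$. The only fixed point of (16) is $0$. Near it the map is linear, with characteristic polynomial
$$r^2+\big(s(1+\theta)-2\big)r+1-s\theta .$$
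This polynomial is positive at $\pm1$, and the product of its roots is at least $1$. Hence it has no root in the open unit disc. A step ending at $0$ has an inactive projection, so it must start at $0$. Therefore no nonzero orbit of (16) converges.

**Example 4.3 (variable step sizes).** In (16), take $\theta=1$ and let $(\tau_k,\sigma_k)$ alternate between $(1,\frac1{12})$ and $(\frac13,\frac14)$. Each pair satisfies (3), since $\tau_k\sigma_k=\frac1{12}<\frac18$. Nevertheless $(P_k,U_k)$ can follow the cycle
$$(-1,2)\to(1,0)\to(1,-2)\to(-1,0)\to(-1,2).$$
So (3), imposed separately at each iteration, does not ensure convergence.

## 5 Conclusion

For $\theta\ge1/6$, $0\le\gamma\le2$, $Q\succ0$ and constant step sizes, inequality (4) is necessary and sufficient for the approximated PDHG algorithm to converge for all data and initial guesses. For the multiplier steps used in [14], every $\theta>0$ admits step sizes that need no correction step, and this fails in general for $\theta\le0$. We have not determined the exact region for $0<\theta<1/6$. There (4) is still necessary, by the same period-two orbit, but it is not always sufficient. Our sufficient condition differs from it by a factor smaller than two.
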